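\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\def\prend{\hfill$\blacksquare$\par\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof#1}\ }
\newcommand{\FB}{{\sf FB}}
\newcommand{\LIFO}{{\sf LIFO}}
\newcommand{\PS}{{\sf PS}}
\newcommand{\SRPT}{{\sf SRPT}}
\newcommand{\Fb}{\overline{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Exact sojourn-time asymptotics in the M/G/1 FB queue with light-tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the tail of the sojourn time in the stationary M/G/1 queue with the Foreground-Background (\FB) discipline, assuming only that the service times have an exponential moment. The general formula is evaluated under Cram\'er's condition and for a class of distributions that violate it. For gamma and phase-type service times the tail is asymptotic to a constant times $x^{-5/2}(\log x)e^{-cx}$, which is smaller than the busy-period tail by a factor of order $x/\log x$. For the light-tailed GI/GI/1 queue we show that the ratio of the two tails lies between constant multiples of $1/x$ and $x$.
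\end{abstract}

\section{Introduction}
The probability that a customer stays in a queue for a very long time depends strongly on the service discipline. This paper gives the exact asymptotics of that probability for the stationary M/G/1 queue with the Foreground-Background (\FB) discipline and light-tailed service times. They allow us to separate \FB\ from disciplines that look the same on the logarithmic scale.

The {\em age} of a customer is the service he has obtained so far. Under \FB, also called least attained service, the capacity is split evenly among the customers of lowest age. We write $V$ for the stationary sojourn time, $L$ for the length of a busy period, $\lambda$ for the arrival rate and $B>0$ for a generic service time. The distribution function of $B$ is $F$, its tail is $\Fb$, and its right endpoint is $x_F\le\infty$. The load is $\rho=\lambda EB<1$.

For heavy tails the exact asymptotics are known: N\'u\~nez Queija \cite{nunez} and Nuyens, Wierman and Zwart \cite{nwz} proved $P(V>x)\sim\Fb((1-\rho)x)$ under conditions of regular-variation type.

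For light tails, suppose that $B$ has an exponential moment. The concave function
\[h(s)=s-\lambda(Ee^{sB}-1)\]
then attains its maximum $c>0$ at a unique point $\theta>0$. Mandjes and Nuyens \cite{mn} showed that $V$ and $L$ both have decay rate $c$, that is, both tails equal $e^{-cx+o(x)}$. The equality of the two decay rates was extended to the GI/GI/1 queue in \cite{nwz}. Scully and van Kreveld \cite{svk} characterised the age-based disciplines that share it, and related results for \PS\ and \SRPT\ are in \cite{mz,nz}. As far as we know, all earlier work on the light-tailed \FB\ queue leaves the factor $e^{o(x)}$ undetermined.

More is known about $L$. Put $\hat\rho=\lambda E[Be^{\theta B}]$ and $\sigma^2=\lambda E[B^2e^{\theta B}]$. Since $h$ increases on $[0,\theta]$, we always have $\hat\rho\le1$. {\em Cram\'er's condition} says that $Ee^{sB}<\infty$ for some $s>\theta$, and it implies $\hat\rho=1$. Under this condition and for non-lattice $F$,
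\begin{equation}\label{busy}
P(L>x)\sim\frac{1}{\lambda c\sigma\sqrt{2\pi}}\,x^{-3/2}e^{-cx},
\end{equation}
see \cite{cs,aw,pr}. A customer with service time $\tau$ experiences a queue in which all service times are truncated at $\tau$, so results like (\ref{busy}) apply to him for fixed $\tau$. This does not give the tail of $V$, because every fixed $\tau<x_F$ has a decay rate larger than $c$. Unless $F$ has an atom at $x_F$, the values of $\tau$ that matter move with $x$.

Let $A_\tau(x)$ be the work that arrives in $(0,x]$ when the service times are truncated at $\tau$, and take $B$ independent of the arrivals. We call $F$ {\em lattice} with span $d$ if $d$ is the largest number with $B\in d\mathbb Z$ a.s. In that case put $y_k=(\lfloor x/d\rfloor+k)d-x$, and let $m_x$ be the measure with mass $d$ at each of $y_1,y_2,\ldots$. For non-lattice $F$, let $m_x$ be Lebesgue measure on $(0,\infty)$. Define
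\[
w_x(\tau)=\int e^{-cy}\big(\tau+y+(\theta-c)\tau y\big)\,m_x(dy),\qquad \ell_x=\int e^{-\theta y}\,m_x(dy).
\]
These are periodic in $x$ in the lattice case. Otherwise $w_x(\tau)=(1+\theta\tau)/c^2$ and $\ell_x=1/\theta$. Our main theorem has the same hypothesis as the theorem of \cite{mn}.

\begin{theorem}\label{main}
In the stationary M/G/1 \FB\ queue, if $B$ has an exponential moment, then as $x\to\infty$,
\[
P(V>x)\sim\frac{1-\rho}{\ell_x\,x}\,E\big[w_x(B);\ B+A_B(x)>x\big].
\]
In particular, for non-lattice $F$,
\begin{equation}\label{mainnl}
P(V>x)\sim\frac{(1-\rho)\theta}{c^2x}\,E\big[1+\theta B;\ B+A_B(x)>x\big].
\end{equation}
\end{theorem}

The right-hand side involves only the input in a single time window. In this respect Theorem \ref{main} resembles the first-passage formula of Denisov and Shneer \cite{ds}, which concerns one fixed L\'evy process and assumes regularity of its marginal tails. To evaluate the expectation we use the function
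\[
\delta(\tau)=\lambda E\big[e^{\theta B}-e^{\theta(B\wedge\tau)}\big]=\lambda\theta\int_\tau^\infty e^{\theta u}\Fb(u)\,du .
\]

\begin{theorem}\label{expl}
Consider the queue of Theorem \ref{main}.

\noindent{\rm(i)} If $\hat\rho=1$ and $E[B^3e^{\theta B}]<\infty$, and so in particular under Cram\'er's condition,
\[
P(V>x)\sim\frac{1-\rho}{\sigma\sqrt{2\pi}}\,x^{-3/2}e^{-cx}\,E\big[w_x(B)\,e^{\theta B-x\delta(B)}\big].
\]
{\rm(ii)} Let $\Fb(y)=e^{-\alpha y}R(y)$, where $\alpha>0$, $R$ is regularly varying with index $-\beta<-2$, and $\lambda E[Be^{\alpha B}]<1$. Then $\theta=\alpha$ and
\[
P(V>x)\sim(1-\rho)(1-\hat\rho)\frac{\theta^2}{c^2}\,R\big((1-\hat\rho)x\big)\,e^{-cx}.
\]
\end{theorem}

\begin{corollary}\label{cor}
In the queue of Theorem \ref{main}, let $F$ be non-lattice and put $C_0=(1-\rho)/(c^2\sigma\sqrt{2\pi})$.

\noindent{\rm(a)} If $x_F<\infty$ and $P(B=x_F)>0$, then
\[P(V>x)\sim C_0P(B=x_F)(1+\theta x_F)e^{\theta x_F}\,x^{-3/2}e^{-cx}.\]
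{\rm(b)} If $x_F<\infty$ and $\Fb(x_F-u)\sim au^\alpha$ as $u\downarrow0$, with $a,\alpha>0$, then
\[P(V>x)\sim C_0\,a(1+\theta x_F)e^{\theta x_F}\,\Gamma(1+\nu)\,b^{-\nu}\,x^{-3/2-\nu}e^{-cx},\]
where $\nu=\alpha/(\alpha+1)$ and $b=\lambda\theta ae^{\theta x_F}/(\alpha+1)$.

\noindent{\rm(c)} Let $x_F=\infty$, and let $F$ have, for large $\tau$, a hazard rate $r(\tau)\sim ap\tau^{p-1}$ with $a>0$. If $p>1$, put $\gamma=p$. If $p=1$, assume $a>\theta$ and put $\gamma=a/(a-\theta)$. Then
\[P(V>x)\sim\frac{C_0\gamma}{\lambda}\,x^{-5/2}(\log x)\,e^{-cx}.\]
\end{corollary}

Part (c) covers gamma, phase-type and truncated normal distributions, and Weibull distributions with shape parameter at least one. In all these cases $P(V>x)/P(L>x)$ is of order $(\log x)/x$. So although \FB\ has the worst possible decay rate \cite{mn}, its tail is asymptotically negligible compared with that of preemptive \LIFO.

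For renewal arrivals we do not obtain exact asymptotics. We do reduce the undetermined factor $e^{o(x)}$ in the comparison of $V$ and $L$ in \cite{nwz} to a factor of order $x$.

\begin{theorem}\label{gi}
Consider the stationary GI/GI/1 \FB\ queue with generic interarrival time $U$. Suppose that $EB<EU<\infty$, $P(B>U)>0$, and $B$ has an exponential moment. Then there is a constant $C$ such that for large $x$,
\[\frac{1}{Cx}\le\frac{P(V>x)}{P(L>x)}\le Cx.\]
\end{theorem}

By Corollary \ref{cor}(c), the exponent in the lower bound cannot be improved.

Section \ref{prel} contains an exact expression for the conditional sojourn time, a change of measure, and the proof of Theorem \ref{gi}. The remaining results are proved in Section \ref{proofs}. In Section \ref{disc} we compare \FB\ with other disciplines.

\section{Preliminaries}\label{prel}
The following assumption is in force from now on. Arrivals are Poisson except in the proof of Theorem \ref{gi}.

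\begin{assumption}
The queue is stable, $B>0$ a.s., and $Ee^{sB}<\infty$ for some $s>0$.
\end{assumption}

The letters $C$ and $\eta$ denote positive constants that do not depend on $x$ and may change from line to line. We write $\pi_n(t)=e^{-t}t^n/n!$. The function $\delta$ is continuous, positive and strictly decreasing on $[0,x_F)$, and it tends to $0$ at $x_F$.

The {\em $\tau$-queue} is the M/G/1 queue with service times $B\wedge\tau$. Let $\rho_\tau$ be its load, $L_\tau$ its busy period, $\tilde L_\tau$ the residual life of $L_\tau$, and $T_\tau(y)$ the time it takes to empty from initial work $y$. Let $S_n$ be a sum of $n$ independent copies of $B\wedge\tau$.

We use two known facts. First, the sojourn time $V(\tau)$ of a customer with service time $\tau$ satisfies
\begin{equation}\label{dec}
P(V(\tau)>x)=(1-\rho_\tau)P(T_\tau(\tau)>x)+\rho_\tau P(T_\tau(\tau)+\tilde L_\tau>x),
\end{equation}
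with independent summands in the last term \cite[Section 3]{mn}. Moreover $P(V>x)=\int P(V(\tau)>x)\,dF(\tau)$. Second, by the ballot theorem of Tak\'acs \cite{takacs}, for $y>0$ and $n\ge0$,
\begin{equation}\label{tak}
P\big(T_\tau(y)\in dz,\ n\text{ arrivals during }T_\tau(y)\big)=\frac yz\,\pi_n(\lambda z)\,P(y+S_n\in dz).
\end{equation}

\begin{lemma}\label{exact}
Let $Z_n=\tau+S_n$. For all $\tau,x>0$, the probability $P(V(\tau)>x)$ equals
\[
(1-\rho_\tau)\sum_{n\ge0}E\Big[\frac{\pi_n(\lambda Z_n)}{Z_n}\Big\{\tau+(Z_n-x)\Big(1+\tau\Big(\frac{n-1}{Z_n}-\lambda\Big)\Big)\Big\};\ Z_n>x\Big].
\]
\end{lemma}
\pf{} Fix $\tau$ and $x$, write $T=T_\tau$, and put $u(y)=E(T(y)-x)^+$. We compute the right derivative of $u$ at $\tau$ in two ways.

The increment $T(\tau+\varepsilon)-T(\tau)$ is independent of $T(\tau)$. It is distributed as $\varepsilon$ plus a Poisson$(\lambda\varepsilon)$ number of independent copies of $L_\tau$, and the event that there are two or more copies contributes $O(\varepsilon^2)$ to its mean. Hence
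\begin{align*}
u'(\tau+)&=P(T(\tau)\ge x)+\lambda E\big[(T(\tau)+L_\tau-x)^+-(T(\tau)-x)^+\big]\\
&=P(T(\tau)\ge x)+\lambda EL_\tau\,P(T(\tau)+\tilde L_\tau>x).
\end{align*}
Since $\lambda EL_\tau=\rho_\tau/(1-\rho_\tau)$, equation (\ref{dec}) gives
\begin{equation}\label{der}
P(V(\tau)>x)=(1-\rho_\tau)\big(u'(\tau+)-P(T(\tau)=x)\big).
\end{equation}

On the other hand, with $g_n(z)=\pi_n(\lambda z)/z$, equation (\ref{tak}) gives
\[u(y)=\sum_nE\big[y\,g_n(y+S_n)(y+S_n-x)^+\big].\]
Note that $g_n'(z)=g_n(z)((n-1)/z-\lambda)$ and $S_n\le n\tau$. So for $y\in[\tau,\tau+1]$ the right derivative of the expression in brackets is bounded in absolute value by $C(1+n)g_n(\tau+1+S_n)$. By (\ref{tak}) these bounds have summable expectations, because the mean number of arrivals during $T(\tau+1)$ is finite. We may therefore differentiate term by term. The result is the sum in the statement plus $\sum_nE[\tau g_n(Z_n);Z_n=x]=P(T(\tau)=x)$. Now apply (\ref{der}).\prend

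Next we change the measure, using the same parameter $\theta$ for every $\tau$. Put $\Lambda=\lambda Ee^{\theta B}=\lambda+\theta-c$, so that $\theta>c$, and
\[
G_\tau(du)=\frac\lambda\Lambda e^{\theta u}P(B\wedge\tau\in du),\qquad G(du)=\frac\lambda\Lambda e^{\theta u}\,dF(u).
\]
The measure $G_\tau$ has total mass $1-\delta(\tau)/\Lambda$. For all $t>0$,
\begin{equation}\label{tilt}
\pi_n(\lambda t)P(S_n\in du)=e^{(\theta-c)t-\theta u}\,\pi_n(\Lambda t)\,G_\tau^{*n}(du).
\end{equation}
For $j=0,1$ define a measure on $\mathbb R$ by
\begin{equation}\label{mu}
\mu_x^j(dy)=\int\tau^je^{\theta\tau}\sum_{n\ge0}\pi_n(\Lambda x)\,G_\tau^{*n}(x-\tau+dy)\,dF(\tau).
\end{equation}
Its total mass is $E[B^je^{\theta B-x\delta(B)}]$, which is bounded in $x$ because $\hat\rho\le1$. By (\ref{tilt}) with $t=x$,
\begin{equation}\label{q}
q_j(x):=\int_{(0,\infty)}e^{-\theta y}\mu_x^j(dy)=e^{cx}E\big[B^j;\ B+A_B(x)>x\big].
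\end{equation}
The next lemma allows us to discard exponentially small terms. It rests on the continuity of the decay rate in $\tau$, an idea taken from \cite{mn}.

\begin{lemma}\label{subexp}
For $j=0,1$ and every $\eta>0$ we have $e^{-\eta x}=o(q_j(x))$.
\end{lemma}
\pf{} Let $h_\tau(s)=s-\lambda(Ee^{s(B\wedge\tau)}-1)$ and $c(\tau)=\max_{s\ge0}h_\tau(s)$. For $0<\tau<x_F$, Cram\'er's theorem yields
\[
q_j(x)\ge e^{cx}\tau^j\,\Fb(\tau)\,P(A_\tau(x)>x)=e^{-(c(\tau)-c)x+o(x)}.
\]
As $\tau\uparrow x_F$, we have $h_\tau(s)\downarrow h(s)\le c$ for each $s\ge0$. So the compact sets $\{s\ge0:h_\tau(s)\ge c+\eta/2\}$ decrease to the empty set, and one of them is empty. For this $\tau$ we have $c(\tau)-c<\eta/2$.\prend

We end the section with the bounds for renewal arrivals.\medskip

\pf{ of Theorem \ref{gi}} Let customer $1$ start a busy period. Customer $i$ has service time $B_i$ and sojourn time $V_i$, and $U_i$ is the time until the next arrival. The busy period has $N=\min\{n\ge1:\sum_{i\le n}(B_i-U_i)\le0\}$ customers and length $L=\sum_{i\le N}B_i$. By regeneration,
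\begin{equation}\label{reg}
P(V>x)=\frac1{EN}\,E\sum_{k\le N}1\{V_k>x\}.
\end{equation}
Chernoff's bound gives $P(N>n)\le e^{-\eta n}$. Choose $\varepsilon>0$ with $p=P(B-U>\varepsilon)>0$. Then $P(L>x)\ge p^{1+x/\varepsilon}$. Hence, if $D$ is a large enough constant, then for large $x$,
\begin{equation}\label{EN}
E[N;L>x]\le DxP(L>x)+E[N;N>Dx]\le(D+1)xP(L>x).
\end{equation}
As $V_k\le L$, the upper bound follows from (\ref{reg}) and (\ref{EN}).

Under \FB, customer $1$ is at least as old as every other customer present. When he completes service he is also among the youngest, so everyone present has age $B_1$. Thus $V_1=L$ whenever $B_1=\max_{i\le N}B_i$.

Let $E_{n,k}=\{N=n,\ L>x,\ B_k=\max_{i\le n}B_i\}$ for $k\le n$. On this event, interchanging $B_1$ and $B_k$ does not decrease the first $k-1$ partial sums of $B_i-U_i$ and leaves the others unchanged. The interchange therefore maps $E_{n,k}$ into $E_{n,1}$, and $P(E_{n,k})\le P(E_{n,1})$. It follows that $P(N=n,L>x)\le nP(E_{n,1})$. Summing over $n$ and using the Cauchy--Schwarz inequality, we find
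\[
P(V_1>x)\ge E[N^{-1};L>x]\ge\frac{P(L>x)^2}{E[N;L>x]}.
\]
Together with (\ref{reg}) and (\ref{EN}) this gives the lower bound.\prend

\section{Proofs of the asymptotic formulas}\label{proofs}
We first show that $\mu_x^j$ is locally close to a multiple of Lebesgue measure, or of counting measure in the lattice case. The method is that of the strong ratio limit theorems for random walks, see Stone \cite{stone}. Here it has to be applied to a mixture over $\tau$. What makes this possible is that all relevant $\tau$-queues have the same small jobs.

Call a set $I$ {\em admissible} in either of two cases:
\begin{itemize}
\item $I$ is an open interval around a point of the support of $F$, and its closure is a compact subset of $(0,x_F)$;
\item $I=\{x_F\}$, and $x_F$ is an isolated point of the support.
\end{itemize}
At least one admissible set exists. Let $H_I$ be the probability measure $G(\,\cdot\cap I)/G(I)$.

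\begin{lemma}\label{shift}
Let $I$ be admissible, $j\in\{0,1\}$ and $\varepsilon>0$. There are $C,\eta>0$ such that for all $x\ge1$ and all measurable $f:\mathbb R\to[0,1]$,
\begin{equation}\label{inv}
\Big|\int f\,d(\mu_x^j*H_I)-\int f\,d\mu_x^j\Big|\le\varepsilon\int f\,d\mu_x^j+Ce^{-\eta x}.
\end{equation}
\end{lemma}
\pf{} There is a $\tau_0<x_F$ such that $G_\tau\ge G(I)H_I$ for all $\tau>\tau_0$ in the support of $F$. The part of (\ref{mu}) with $\tau\le\tau_0$ has mass at most $Ce^{-\delta(\tau_0)x}$. In the other part we split off the jumps that come from $G(I)H_I$. This part then takes the form $\nu_x*\zeta_x$, where $\zeta_x$ is a positive measure of mass at most $E[B^je^{\theta B}]$ and
\[\nu_x=\sum_{k\ge0}\pi_k(t)H_I^{*k},\qquad t=\Lambda G(I)x.\]
Since $\pi_{k-1}(t)=(k/t)\pi_k(t)$,
\[\nu_x*H_I-\nu_x=\sum_{k\ge0}(k/t-1)\,\pi_k(t)H_I^{*k}.\]
The terms with $|k/t-1|\le\varepsilon$ add up to a signed measure between $-\varepsilon\nu_x$ and $\varepsilon\nu_x$. By Chernoff's bound the other terms have total variation at most $Ce^{-\eta x}$. Convolving with $\zeta_x$ gives (\ref{inv}).\prend

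\begin{proposition}\label{ratio}
Let $j\in\{0,1\}$, and let $f$ be continuous on $[0,\infty)$ with $f(y)=O(e^{-ay})$ for some $a>0$. Then
\[
\int_{(0,\infty)}f\,d\mu_x^j=q_j(x)\Big(\frac1{\ell_x}\int f\,dm_x+o(1)\Big).
\]
\end{proposition}
\pf{} We omit $j$, and we start with two bounds. Fix an admissible $I\subset[b_1,b_2]$ with $b_1>0$.

Let $a>0$ be arbitrary and put $v(t)=\int_{(t,\infty)}e^{-ay}\mu_x(dy)$. Choose $\varepsilon$ so small that $\kappa=e^{-ab_1}/(1-\varepsilon)<1$. Applying (\ref{inv}) to the function $e^{-ay}1\{y>b_2\}$ gives $v(b_2)\le\kappa v(0)+Ce^{-\eta x}$. Also $v(0)\le\mu_x((0,b_2])+v(b_2)\le e^{\theta b_2}q(x)+v(b_2)$. By Lemma \ref{subexp} we conclude that
\begin{equation}\label{ui}
\int_{(0,\infty)}e^{-ay}\mu_x(dy)=O(q(x))\qquad\text{for every }a>0.
\end{equation}
Next, (\ref{inv}) with $\varepsilon=1$ shows that for $s<t$,
\[
\mu_x((s,t])\le(\mu_x*H_I)((s+b_1,t+b_2])\le2\mu_x((s+b_1,t+b_2])+Ce^{-\eta x}.
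\]
Finitely many such steps move any bounded interval into $(0,\infty)$. So $\mu_x/q(x)$ is bounded on each compact set as $x\to\infty$.

Let $F$ be non-lattice, and let $\mu$ be a vague limit of $\mu_x/q(x)$ along a sequence $x\to\infty$. By (\ref{inv}) and Lemma \ref{subexp}, $\mu*H_I=\mu$ for every admissible $I$. Shrinking $I$ to a point, we see that $\mu$ is invariant under translation by each support point in $(0,x_F)$, and by $x_F$ if it is isolated. The translations that preserve $\mu$ form a closed group. This group contains the support of $F$, so it is $\mathbb R$. Hence $\mu$ is a multiple of Lebesgue measure, and in particular it has no atom at $0$. By (\ref{ui}) with $a/2$ in place of $a$,
\[\frac1{q(x)}\int_{(0,\infty)}f\,d\mu_x\to\int_{(0,\infty)}f\,d\mu\]
along the sequence. The choice $f(y)=e^{-\theta y}$ shows that the multiple is $\theta=1/\ell_x$. Since the limit does not depend on the sequence, the claim follows.

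If $F$ has span $d$, then $\mu_x$ is concentrated on the points $y_k$, $k\in\mathbb Z$. Along a suitable subsequence of any sequence, $\mu_x(\{y_k\})/q(x)$ converges for every $k$. By (\ref{inv}) the limit is invariant under $k\mapsto k+b/d$ for each atom $b$ of $F$. The integers $b/d$ have greatest common divisor $1$, so the limit does not depend on $k$. As before, (\ref{ui}) controls the large $k$, and $f(y)=e^{-\theta y}$ identifies the constant.\prend

\pf{ of Theorem \ref{main}} Define a measure on the triples $(\tau,n,y)$ with $y>0$ by
\[M_x(d\tau,\{n\},dy)=e^{\theta\tau}\,dF(\tau)\,G_\tau^{*n}(x-\tau+dy).\]
For each fixed $n$, the integral of $1+\tau$ with respect to $M_x$ is at most $E[(1+B)e^{\theta B}]$. Write $z=x+y$. Lemma \ref{exact} and (\ref{tilt}) with $t=z$ give $xe^{cx}P(V>x)=\int K_x\,dM_x$, where
\[
K_x=(1-\rho_\tau)\,\frac xz\,e^{-cy}\pi_n(\Lambda z)\Big\{\tau+y+\Big(\frac{n-1}{z}-\lambda\Big)\tau y\Big\}.
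\]
Absolute integrability follows from (\ref{dom}) below. We compare $K_x$ with
\[
K_x^0=(1-\rho)\,e^{-cy}\pi_n(\Lambda x)\{\tau+y+(\theta-c)\tau y\}.
\]
By Proposition \ref{ratio} and (\ref{q}),
\begin{align}
\int K_x^0\,dM_x&=(1-\rho)\int_{(0,\infty)}e^{-cy}\big\{y\,\mu_x^0(dy)+(1+(\theta-c)y)\,\mu_x^1(dy)\big\}\nonumber\\
&\sim\frac{1-\rho}{\ell_x}\,e^{cx}E\big[w_x(B);\ B+A_B(x)>x\big].\label{lead}
\end{align}
Here we used that $\ell_x$ and both coefficients of the affine function $w_x$ are bounded away from $0$ and $\infty$. For the same reason, (\ref{lead}) is of the exact order $q_0(x)+q_1(x)$. It remains to prove that
\begin{equation}\label{goal}
\int|K_x-K_x^0|\,dM_x=o(q_0(x)+q_1(x)).
\end{equation}

Fix a small $\varepsilon>0$, and choose $\tau_0<x_F$ with $\rho-\rho_{\tau_0}\le\varepsilon$. Let
\[\mathcal G=\{\tau>\tau_0,\ |n-\Lambda x|\le\varepsilon x,\ y\le\varepsilon x\}.\]
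For all real $s$ we have $\pi_n(t)\le\exp(-sn+t(e^s-1))$. So for $x\ge1$ and all $s$ with $\Lambda(e^s-1)\le c/4$,
\begin{equation}\label{dom}
|K_x|+|K_x^0|\le C(1+\tau)(1+n)\,e^{-cy/2}\exp\big(-sn+\Lambda x(e^s-1)\big).
\end{equation}
We use this bound on the complement of $\mathcal G$, in three parts.
\begin{itemize}
\item For $n>(\Lambda+\varepsilon)x$ take $s$ small and positive, and for $n<(\Lambda-\varepsilon)x$ take $s$ small and negative. In both cases the sum over $n$ is $O(e^{-\eta x})$.
\item For $|n-\Lambda x|\le\varepsilon x$ and $y>\varepsilon x$, take $s=0$. The contribution is $O(x^2e^{-c\varepsilon x/2})$.
\item For $|n-\Lambda x|\le\varepsilon x$ and $\tau\le\tau_0$, take $s=0$. The mass of $G_\tau^{*n}$ is at most $(1-\delta(\tau_0)/\Lambda)^n$, so the contribution is $O(e^{-\eta x})$.
\end{itemize}
By Lemma \ref{subexp}, the complement of $\mathcal G$ is negligible in (\ref{goal}).

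On $\mathcal G$, for $x\ge1/\varepsilon$ and with constants that do not depend on $\varepsilon$, we have $\rho_\tau=\rho+O(\varepsilon)$, $x/z=1+O(\varepsilon)$, $(n-1)/z-\lambda=\theta-c+O(\varepsilon)$, and
\[
\frac{\pi_n(\Lambda z)}{\pi_n(\Lambda x)}=\exp\big(n\log(1+y/x)-\Lambda y\big)=e^{O(\varepsilon y)}.
\]
Hence, for small $\varepsilon$,
\[
|K_x-K_x^0|\le C\varepsilon(1+\tau)(1+y)^2e^{-cy+C\varepsilon y}\pi_n(\Lambda x)\le C'\varepsilon(1+\tau)e^{-cy/2}\pi_n(\Lambda x).
\]
By (\ref{ui}), the integral over $\mathcal G$ is at most a constant times $\varepsilon(q_0(x)+q_1(x))$, and this constant does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ proves (\ref{goal}).\prend

For Theorem \ref{expl}(i) we need a local limit theorem that is uniform in $\tau$. Let $Y$ be $\tau-x$ plus a compound Poisson variable with L\'evy measure $x\Lambda G_\tau$, and put $\psi_x(\tau)=E[e^{-\theta Y};Y>0]$. Then (\ref{mu}) and (\ref{q}) give
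\begin{equation}\label{qpsi}
q_j(x)=E\big[B^je^{\theta B-x\delta(B)}\psi_x(B)\big].
\end{equation}

\begin{lemma}\label{llt}
Assume that $\hat\rho=1$ and $E[B^3e^{\theta B}]<\infty$. Let $\tau=\tau(x)$ lie in the support of $F$ and satisfy $\delta(\tau)\le3x^{-1}\log x$. Then $\psi_x(\tau)=O(x^{-1/2})$. If in addition $\tau=o(\sqrt x)$, then $\psi_x(\tau)\sim\ell_x/(\sigma\sqrt{2\pi x})$.
\end{lemma}
\pf{} Since $\hat\rho=1$, we have $EY=\tau-x\Delta(\tau)$, where
\[\Delta(\tau)=\lambda\int_\tau^\infty(1+\theta u)e^{\theta u}\Fb(u)\,du.\]
Splitting this integral at $x^{1/3}$ gives
\[
\Delta(\tau)\le(\theta^{-1}+x^{1/3})\delta(\tau)+\lambda E[Be^{\theta B};B>x^{1/3}]=O(x^{-2/3}\log x).
\]
Thus $EY=\tau+o(\sqrt x)$.

As $\delta(\tau)\to0$, we have $\tau\to x_F$. So $\kappa_\tau(t)=\Lambda\int(e^{itu}-1)G_\tau(du)$ converges locally uniformly to $\kappa(t)=\Lambda\int(e^{itu}-1)G(du)$. By the third-moment condition,
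\[\kappa_\tau(t)=it(1-\Delta(\tau))-\sigma_\tau^2t^2/2+O(|t|^3)\]
uniformly in $\tau$, with $\sigma_\tau\to\sigma$. Furthermore, $\mathrm{Re}\,\kappa(t)<0$ for all $t\ne0$ if $F$ is non-lattice, and for $0<|t|\le\pi/d$ if $F$ has span $d$. Since $Ee^{itY}=\exp(it(\tau-x)+x\kappa_\tau(t))$, two conclusions follow.
\begin{itemize}
\item For large $x$ we have $|Ee^{itY}|\le e^{-\eta xt^2}$ on any given compact interval in the non-lattice case, and on $[-\pi/d,\pi/d]$ in the lattice case.
\item If $\tau=o(\sqrt x)$, then $Ee^{itY/\sqrt x}\to e^{-\sigma^2t^2/2}$ for every $t$.
\end{itemize}

From here the usual Fourier proof of the local limit theorem applies, see Breiman \cite[Chapter 10]{breiman}. In the non-lattice case, let $f$ be integrable and of the form $f(y)=\int e^{ity}\hat f(t)\,dt$, with $\hat f$ continuous and of compact support. The first conclusion gives $\sup_a|Ef(Y-a)|=O(x^{-1/2})$. Taking $f\ge1_{[0,1]}$ we obtain
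\begin{equation}\label{conc}
\sup_aP(a\le Y\le a+1)=O(x^{-1/2}).
\end{equation}
If $\tau=o(\sqrt x)$, dominated convergence gives $\sigma\sqrt{2\pi x}\,Ef(Y)\to\int f(y)\,dy$ for all such $f$. This implies that $\sigma\sqrt{2\pi x}\,P(Y\in\cdot\,)$ converges vaguely to Lebesgue measure. In the lattice case, Fourier inversion over $[-\pi/d,\pi/d]$ gives (\ref{conc}) and, if $\tau=o(\sqrt x)$, also $\sigma\sqrt{2\pi x}\,P(Y=y_k)\to d$ for each $k$. Both claims follow on integrating $e^{-\theta y}$ over $(0,\infty)$, with (\ref{conc}) controlling the large values of $y$.\prend

\pf{ of Theorem \ref{expl}(i)} Put $J_j(x)=E[B^je^{\theta B-x\delta(B)}]$. For large $x$, let $\tau_x$ solve $\delta(\tau_x)=1/x$. Since $\lambda E[e^{\theta B};B>\tau]\ge\delta(\tau)$,
\begin{equation}\label{Jlow}
J_j(x)\ge e^{-1}\tau_x^j\,E[e^{\theta B};B>\tau_x]\ge\frac{\tau_x^j}{e\lambda x}\ge\frac\eta x.
\end{equation}
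By the third-moment condition there is a function $\varepsilon_x\to0$ such that
\[E[(1+B)e^{\theta B};B>\varepsilon_x\sqrt x]=o(1/x).\]

We split the range of $B$ into three parts. The part $\delta(B)>3x^{-1}\log x$ contributes $O(x^{-3})$ to $J_j(x)$ and to (\ref{qpsi}). In the remaining range, the part $B>\varepsilon_x\sqrt x$ contributes $o(1/x)$ to $J_j(x)$ and, by Lemma \ref{llt}, $o(x^{-3/2})$ to (\ref{qpsi}). On the rest, the asymptotic formula of Lemma \ref{llt} holds uniformly, since the function $\tau(x)$ in that lemma is arbitrary. In view of (\ref{Jlow}),
\[q_j(x)\sim\frac{\ell_x}{\sigma\sqrt{2\pi x}}\,J_j(x),\qquad j=0,1.\]
Now use (\ref{q}) and Theorem \ref{main}.\prend

\pf{ of Theorem \ref{expl}(ii)} The function $h$ increases on $[0,\alpha]$ and equals $-\infty$ beyond $\alpha$, so $\theta=\alpha$. The distribution $F$ is non-lattice, because $\Fb(y+t)/\Fb(y)\to e^{-\theta t}$ for all $t$. Put $b=1-\hat\rho$. By (\ref{mainnl}) it suffices to show that
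\begin{equation}\label{big}
E[1+\theta B;\ B+A_B(x)>x]\sim\theta bx\,R(bx)\,e^{-cx}.
\end{equation}
Let $D=2\beta/b$, and fix $\varepsilon\in(0,b)$ with $2D\varepsilon<\beta-2$. Then
\begin{equation}\label{mom}
E\big[(1+B)^{1+2D\varepsilon}e^{\theta B}\big]<\infty.
\end{equation}

First consider $B\le\varepsilon x$, for which we use a truncation bound of Fuk--Nagaev type. Put $\tau=\varepsilon x$ and $s=\theta+Dx^{-1}\log x$, and let $h_\tau$ be as in the proof of Lemma \ref{subexp}. By Chernoff's bound, this part of (\ref{big}) is at most
\[E[(1+\theta B)e^{sB};B\le\tau]\,e^{-xh_\tau(s)}.\]
The concavity of $\log(1+u)$ shows that $e^{(s-\theta)u}\le(1+u)^{2D\varepsilon}$ for $0\le u\le\tau$ and large $x$. So by (\ref{mom}) the first factor is bounded, and $h_\tau'(s)\to b$ by dominated convergence. As $h_\tau$ is concave, for large $x$ we get
\[h_\tau(s)\ge h_\tau(\theta)+(s-\theta)h_\tau'(s)\ge c+(s-\theta)b/2.\]
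The contribution is therefore $O(x^{-\beta}e^{-cx})=o(xR(x)e^{-cx})$.

Now consider $B>\varepsilon x$. Let $A$ be the untruncated work that arrives in $(0,x]$, and let $\Omega$ be the event that none of these jobs exceeds $\varepsilon x$. We have $A_B(x)\le A$, with equality on $\Omega$. Let $\hat P$ be the law under which the arrival rate is $\Lambda$ and the service-time distribution is $G$. On $(0,x]$ we have $dP/d\hat P=e^{-cx+\theta(x-A)}$. Hence this part of (\ref{big}) lies between $e^{-cx}\hat E[\xi;\Omega]$ and $e^{-cx}\hat E\xi$, where
\[
\xi=e^{\theta(x-A)}\,\Psi\big(\max\{\varepsilon x,\,x-A\}\big),\qquad \Psi(y)=E[1+\theta B;B>y].
\]
Integration by parts gives $\Psi(y)\sim\theta yR(y)e^{-\theta y}$. Consequently $\xi\le\sup_{\varepsilon x\le y\le x}e^{\theta y}\Psi(y)=O(xR(x))$. Under $\hat P$ we have $(x-A)/x\to b$ in probability, so $\xi/(\theta bxR(bx))\to1$ in probability. Also $\hat P(\Omega)\to1$, since $G$ has a finite mean. Bounded convergence gives (\ref{big}).\prend

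\pf{ of Corollary \ref{cor}} Cram\'er's condition holds in all three cases. By Theorem \ref{expl}(i),
\begin{equation}\label{J}
P(V>x)\sim C_0\,x^{-3/2}e^{-cx}J(x),\qquad J(x)=E\big[(1+\theta B)e^{\theta B-x\delta(B)}\big].
\end{equation}
For any $\tau_0<x_F$, the values $B\le\tau_0$ contribute $O(e^{-\eta x})$ to $J(x)$. Part (a) follows by dominated convergence.

In case (b) we have $\delta(x_F-u)\sim bu^{\alpha+1}$, so $P(\delta(B)\le v)\sim a(v/b)^\nu$ as $v\downarrow0$. Karamata's Abelian theorem \cite[Section 1.7]{bgt} gives $Ee^{-x\delta(B)}\sim a\Gamma(1+\nu)(bx)^{-\nu}$, and the claim follows.

In case (c) we have $-\log\Fb(\tau)\sim a\tau^p$. Hence $-\log\delta(\tau)\sim a\tau^p$ if $p>1$, and $-\log\delta(\tau)\sim(a-\theta)\tau$ if $p=1$. In both cases $\tau r(\tau)\sim\gamma\log(1/\delta(\tau))$. The substitution $v=\delta(\tau)$ turns $e^{\theta\tau}dF(\tau)$ into $r(\tau)\,dv/(\lambda\theta)$. So for large fixed $\tau_0$,
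\[
J(x)=O(e^{-\eta x})+\int_0^{\delta(\tau_0)}\frac{(1+\theta\tau)r(\tau)}{\lambda\theta}\,e^{-xv}\,dv\sim\frac\gamma\lambda\,\frac{\log x}{x},
\]
because the fraction in the integrand is asymptotic to $(\gamma/\lambda)\log(1/v)$ as $v\downarrow0$.\prend

\section{Discussion}\label{disc}
Under preemptive \LIFO\ the sojourn time is distributed as $L$. For non-lattice service times that satisfy Cram\'er's condition, (\ref{busy}) and (\ref{J}) give
\[
\frac{P(V_{\FB}>x)}{P(V_{\LIFO}>x)}\sim\frac{(1-\rho)\lambda}{c}\,J(x)\ \longrightarrow\ \frac{(1-\rho)\lambda}{c}\,E\big[(1+\theta B)e^{\theta B};B=x_F\big].
\]
Within this class, the two tails are of the same order if and only if $F$ has an atom at its endpoint. Otherwise \FB\ is strictly better. The proof of Theorem \ref{gi} suggests the reason. A busy period of length $x$ contains of the order of $x$ customers, and an early customer has to be nearly the largest of them to be kept until the end.

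As an example, take exponential service times with mean $1/\mu$. Then $\theta=\mu-\sqrt{\lambda\mu}$, $c=(\sqrt\mu-\sqrt\lambda)^2$, $\sigma^2=2/\sqrt{\lambda\mu}$ and $\gamma=1/\sqrt\rho$. Corollary \ref{cor}(c) becomes
\[
P(V_{\FB}>x)\sim\frac{(1-\rho)(\lambda\mu)^{1/4}}{2\lambda c^2\sqrt{\pi\rho}}\;\frac{\log x}{x^{5/2}}\,e^{-cx}.
\]
In the M/M/1 \PS\ queue, $P(V_{\PS}>x)\sim C_1x^{-5/6}\exp(-cx-C_2x^{1/3})$ for certain constants $C_1,C_2>0$, by Flatto \cite{flatto} and Borst {\em et al.}~\cite{bbmn}. So in the M/M/1 queue three disciplines with the same decay rate are strictly ordered:
\[
P(V_{\PS}>x)=o\big(P(V_{\FB}>x)\big),\qquad P(V_{\FB}>x)=o\big(P(V_{\LIFO}>x)\big).
\]

The mechanism in Theorem \ref{expl}(ii) is different. There the main contribution comes from a tagged customer who is himself of size about $(1-\hat\rho)x$. If we formally let $\theta\downarrow0$, then $\hat\rho\to\rho$ and $c/\theta\to1-\rho$, and the formula turns into the heavy-tailed relation $P(V>x)\sim\Fb((1-\rho)x)$.

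Finally, Theorem \ref{main} also applies to light-tailed distributions outside the two classes of Theorem \ref{expl}, but we have not evaluated its right-hand side for them. For renewal arrivals the identity (\ref{tak}) is not available. Exact asymptotics for the GI/GI/1 \FB\ queue remain open, and we do not claim that the upper bound in Theorem \ref{gi} is sharp.

\end{document}
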